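# A Short Proof of the Asymptotic Theory for Monotone Spline Estimators with Panel Count Data

Claude

*Autonomous unpublished manuscript*

We give a short proof of the large-sample theory of Lu, Zhang, and Huang for the monotone spline pseudo-likelihood and likelihood estimators in the model $E\{\mathbb N(t)|Z\}=\Lambda_0(t)\exp(\beta_0^TZ)$. One argument covers both estimators. It uses concavity, textbook properties of B-splines, Chebyshev's inequality, and the central limit theorem. Covariates and numbers of visits are bounded, visit times are bounded away from zero, and $\Lambda_0$ has $r$ bounded derivatives and a slope bounded below. With a bounded conditional second moment, we obtain the rate $n^{r/(1+2r)}$ up to any time beyond which visits still occur. We prove normality of the regression estimator when the least favorable direction is Hölder continuous with exponent above $1/2$, which is automatic if visits are independent of covariates. Counterexamples show that the original statements need qualifications of these kinds, and that their covariance formula can fail when visits depend on covariates.

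KEY WORDS: Concavity; Counting process; Least favorable direction; Monotone polynomial splines; Sieve estimation.

## 1. INTRODUCTION

Panel count data arise when a recurrent event process $\mathbb N$ is recorded only at a few visits. A standard regression model for such data is

$$E\{\mathbb N(t)|Z\}=\Lambda_0(t)\exp(\beta_0^TZ),\tag{1}$$

with $\Lambda_0$ unknown. Wellner and Zhang (2007) estimated $(\beta_0,\Lambda_0)$ by maximizing a Poisson pseudo-likelihood or likelihood over step functions. Lu, Zhang, and Huang (2008), hereafter LZH, modeled $\log\Lambda_0$ by a monotone spline instead. Their main results are the convergence rate $n^{r/(1+2r)}$ and the asymptotic normality of the estimator of $\beta_0$. We refer throughout to their report and have not compared it with the 2009 journal version.

The proof in LZH uses a bracketing entropy bound, Helly's selection theorem, a one-sided Glivenko–Cantelli theorem, a maximal inequality in the Bernstein norm, and three Donsker classes. From Wellner and Zhang (2007) it takes the boundedness of the estimator, the curvature of the criterion, and a general normality theorem. It is sketched for the pseudo-likelihood only. Recent work on related models, such as Sun et al. (2026), also rests on empirical process theory.

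In this article we replace those tools by three observations.

1. The criterion lies below a quadratic with no products between different visits. These quadratics belong to a linear space whose dimension is of the order of the number of knots, so the Cauchy–Schwarz inequality controls them uniformly.
2. A monotone function that is large at an extreme quantile of the visit times is large on the whole tail beyond it. Together with concavity, this gives boundedness and the rate in one step, with no preliminary consistency proof.
3. The order constraints may invalidate the score equations, but a step from the estimator toward a perturbed spline approximation of the truth is always feasible. One such step gives normality.

Rate proofs by concavity and orthonormal expansion go back to Stone (1986) and J. Z. Huang (2001). They concern unconstrained splines and compare the supremum and $L_2$ norms through a lower bound on the design density. No such bound is assumed here, and the second observation takes its place. The step in the third observation is a form of the local alternative of Shen (1997). Lee, Stoltenberg, and Mykland (2025) also avoid empirical process conditions, for correctly specified likelihoods and sieves contiguous to the truth. Neither property need hold in our setting.

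Read literally, the rate and normality theorems of LZH are not true. The rate theorem needs a condition at the right endpoint and a conditional moment assumption. Both appear in Wellner and Zhang (2007), and we assume weaker forms of both. The normality theorem holds as stated when visits are independent of covariates. In general it needs a corrected covariance and a smoothness condition, whose exponent we show cannot be lowered below $1/2$.

Section 2 defines the estimators, and Section 3 states the results. Section 4 gives the counterexamples, which the proofs do not use. Section 5 lists open points. The Appendix contains the complete proofs.

## 2. THE TWO SPLINE ESTIMATORS

A subject has covariates $Z\in\mathbb R^d$ and is seen at $K\ge1$ times $T=(T_1,\dots,T_K)$, where $0<\sigma\le T_1<\dots<T_K\le\tau$. Given $Z$, the pair $(K,T)$ is independent of $\mathbb N$. Let $P$ be the law of one subject and $\mathbb P_n$ the empirical measure of $n$ independent subjects.

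For a function $\phi$, put

$$D_j\phi=\phi(T_j)\quad\text{(pseudo-likelihood)},\qquad D_j\phi=\phi(T_j)-\phi(T_{j-1})\quad\text{(likelihood)},$$

with the convention $\phi(T_0)=0$. With $Y_j=D_j\mathbb N$ and $0\log0=0$, both criteria are

$$l_n(\beta,\Lambda)=n\mathbb P_n\sum_{j=1}^K\big\{Y_j\log(e^{\beta^TZ}D_j\Lambda)-e^{\beta^TZ}D_j\Lambda\big\}.\tag{2}$$

Let $B_1,\dots,B_q$ be the B-splines of fixed order $l$ with knots

$$\sigma=t_1=\dots=t_l<t_{l+1}<\dots<t_q<t_{q+1}=\dots=t_{q+l}=\tau .$$

We write $\Lambda=e^g$ and maximize over

$$\Theta_n=\Big\{(\beta,g):\ \beta\in\mathcal R,\ g=\sum_i\alpha_iB_i,\ \alpha_1\le\dots\le\alpha_q\Big\}.$$

The supremum is finite but need not be attained. We let $\hat\theta=(\hat\beta,\hat g)$ be any measurable element of $\Theta_n$ at which $l_n$ is within $1/n$ of it, and set $\hat\Lambda=e^{\hat g}$. Exact maximizers are included.

Put $u_j=\beta^TZ+g(T_j)$. Then $l_n=n\mathbb P_nm(u)$, where, for the pseudo-likelihood and the likelihood respectively,

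$$m(u)=\sum_j(Y_ju_j-e^{u_j}),\qquad m(u)=\sum_jY_ju_j-e^{u_K}+\sum_{j\ge2}Y_j\log(1-e^{u_{j-1}-u_j}).\tag{3}$$

Both functions are concave on the *ordered* vectors $u_1\le\dots\le u_K$, with the value $-\infty$ allowed.

## 3. ASYMPTOTIC RESULTS

Define the measures $\nu_1(\cdot)=E\sum_j1\{(T_j,Z)\in\cdot\}$ and $\mu_1(\cdot)=E\sum_j1\{T_j\in\cdot\}$. We assume (1) and the following conditions.

**H1:** The order satisfies $l\ge\max(r,2)$. The knot intervals have lengths between $c/q$ and $C/q$, and $q\asymp n^\nu$ for some $0<\nu<1/2$.

**H2:** On $[\sigma,\tau]$, $\Lambda_0$ has a bounded $r$th derivative, $r\ge1$, and both $\Lambda_0$ and $\Lambda_0'$ have positive lower bounds.

**H3:** $Z$ and $K$ are bounded. The set $\mathcal R\subset\mathbb R^d$ is convex, with $\beta_0$ in its interior.

**H4:** If $a^Tz+h(t)=0$ holds $\nu_1$-almost everywhere, then $a=0$.

**H5** (likelihood only)**:** For some $s_0>0$, $T_j-T_{j-1}\ge s_0$ for $2\le j\le K$.

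**H6:** Either (a) $Ee^{c\mathbb N(\tau)}<\infty$ for some $c>0$, or (b) $E\{\mathbb N(\tau)^2|K,T\}$ is bounded.

*Remark 1.* These conditions follow from those of the rate and normality theorems of LZH, whose proof takes $l\ge r+2$. In particular, H4 follows from their C4 and C6 by Fubini's theorem, and H6(a) is their C9. Their C7, C12, and C13 are not needed. Condition C9 comes from Condition C10 of Wellner and Zhang (2007), which is conditional on $Z$ and implies H6(b). Also, (a) implies (b) when $(K,T)$ is independent of $Z$.

With $\phi=(\hat\Lambda-\Lambda_0)1_{[\sigma,b]}$, the errors considered by LZH are

$$d_1(b)^2=|\hat\beta-\beta_0|^2+\int\phi^2d\mu_1,\qquad d_2(b)^2=|\hat\beta-\beta_0|^2+E\sum_j\{\phi(T_j)-\phi(T_{j-1})\}^2.$$

Call $b\in[\sigma,\tau]$ *admissible* if $\mu_1([b,\tau])>0$, or if $b=\tau$ and $\liminf_{s\downarrow0}\mu_1([\tau-s,\tau])/s>0$. Thus $\tau$ is admissible if $\mu_1$ has an atom there or a density bounded below near it. Put

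$$\delta_n=(q/n)^{1/2}+q^{-r}.$$

Each theorem applies to both estimators.

**Theorem 1 (Consistency).** Under H1–H6, $d_1(b)+d_2(b)=O_p(n^\epsilon\delta_n)$ for every admissible $b$ and every $\epsilon>0$. In particular, both errors tend to zero in probability.

**Theorem 2 (Rate of Convergence).** Under H1–H5 and H6(b), $d_1(b)+d_2(b)=O_p(\delta_n)$ for every admissible $b$. For $\nu=1/(1+2r)$, this is $O_p(n^{-r/(1+2r)})$.

To state the limit law, put

$$\lambda_j=e^{\beta_0^TZ}D_j\Lambda_0,\qquad L_jh=D_j(\Lambda_0h)/D_j\Lambda_0 .$$

The least favorable direction $h^*$ is the minimizer of $E\sum_j\lambda_j|Z-L_jh|^2$ over $h\in L_2(\mu_1)^d$. With $Z_j^*=Z-L_jh^*$, define

$$A=E\sum_j\lambda_jZ_j^*Z_j^{*T},\qquad B=E\sum_{j,j'}\operatorname{Cov}(Y_j,Y_{j'}|K,T,Z)\,Z_j^*Z_{j'}^{*T}.$$

The Appendix shows that $h^*$ exists uniquely and that $A$ is positive definite.

**Theorem 3 (Asymptotic Normality).** Assume H1–H6 with $\nu=1/(1+2r)$. Suppose that $h^*$ has a version that is Hölder continuous on $[\sigma,\tau]$ with exponent $\gamma\in(1/2,1]$. Then

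$$\sqrt n(\hat\beta-\beta_0)=A^{-1}\sqrt n\,\mathbb P_n\sum_j(Y_j-\lambda_j)Z_j^*+o_p(1)\ \to_d\ N(0,A^{-1}BA^{-1}).$$

*Remark 2.* In place of $L_jh^*$, LZH use

$$\bar Z_j=E(Ze^{\beta_0^TZ}|\,\cdot\,)\big/E(e^{\beta_0^TZ}|\,\cdot\,),$$

conditioning on $(K,T_j)$ for the pseudo-likelihood and on $(K,T_{j-1},T_j)$ for the likelihood. Since $E\sum_j\lambda_j(Z-\bar Z_j)L_jh=0$ for every scalar $h$, the two centerings agree exactly when $\bar Z_j=L_jh$ for a single vector-valued function $h$. The proof in LZH assumes this tacitly when it treats $\bar Z_j$ as a spline direction.

If $(K,T)$ is independent of $Z$, then $h^*=\bar Z_j$ is constant and Theorem 3 gives their statement with no further assumption. The Hölder condition is also automatic when visits lie on a finite grid.

## 4. FOUR COUNTEREXAMPLES

Each example satisfies C1–C13 of LZH. We take $d=1$, $\beta_0=0$, and $[\sigma,\tau]=[1,2]$, and extend $\Lambda_0$ smoothly to $[0,1]$ with positive slope and $\Lambda_0(0)=0$. Unless stated otherwise, $Z=\pm1$ and $\mathbb N$ is a Poisson process. We write $g_0=\log\Lambda_0$.

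*Example 1 (the endpoint).* Let $K=1$ and $\Lambda_0(t)=t$. Let $T_1$ be independent of $Z$, with density proportional to $e^{-1/(\tau-t)}$. The last knot interval has positive mass, but with probability tending to one it contains no visit. Increasing $\hat\alpha_q$ then leaves $l_n$ unchanged and sends $d_1(\tau)$ to infinity.

*Example 2 (the covariance).* Let $\Lambda_0(t)=t$, and let the schedules $T=(2)$ and $T=(1,2)$ be equally likely. Take $E(Z|K=1)=-1/2$ and $E(Z|K=2)=1/2$.

For the likelihood, $h^*=0$ and $A=B=2$, so the limiting variance is $1/2$. The formula in LZH gives $2/3$. For the pseudo-likelihood, $h^*(1)=1/2$, $h^*(2)=0$, $A=19/8$, and $B=25/8$. The variance is $200/361$, while their formula gives $56/75$.

The other two examples are built in stages along sample sizes $1=n_0<n_1<\cdots$. Take $K=1$, equally spaced knots, $\nu=1/(1+2r)$, and exact maximizers. Stage 0 consists of $g_0(t)=t$ and an atom of weight $\pi_0=1$ at $\tau$. Stage $k$ adds atoms of total weight $\pi_k=e^{-k^2}n_{k-1}^{-2}$, and $\mu_1$ is the normalized sum of all stages.

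A sample of size $n_k$ misses all later stages with probability tending to one. Since $n_k$ is chosen after $\pi_k$, we may argue as $n=n_k\to\infty$ with the earlier stages fixed. Atoms more than $l$ knots apart share no B-spline, so their fitted values vary separately. By Lemma A1 below, the smooth function built before stage $k$ is within $O(q^{-2})$ of a spline whose coefficients increase by at least $c/q$. The order constraints therefore do not affect the fits below, which lie within $o_p(1/q)$ of that function.

*Example 3 (the smoothness of $h^*$).* Fix $0<\gamma<1/2$. At stage $k$, choose a knot interval $J$ away from those used earlier and from the endpoints. Put equal weights at equally spaced interior points $s_0,\dots,s_l$ of $J$. Rescale a fixed smooth bump to obtain $w$, supported in $J$, with $w(s_i)=(-1)^i$. Add $q^{-r}w/\log q$ to $g_0$, and set $E(Z|T_1=s_i)=q^{-\gamma}w(s_i)$. Then H2 holds, and $h^*=E(Z|T_1)$ has a $\gamma$-Hölder version.

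The fit is a Poisson regression of fixed dimension on $Z$, the indicators of earlier atoms, and the polynomials of degree below $l$ on $J$. Expanding its score equations gives

$$\hat\beta=\frac{q^{-r}}{\log q}\,b_n+O_p(n^{-1/2}),$$

where $b_n$ is the coefficient of $Z$ in the weighted least squares regression of $w$ on these regressors. If $\Pi$ is the weighted projection onto the regressors other than $Z$, then

$$b_n=q^{-\gamma}\|w-\Pi w\|^2/\|Z-\Pi Z\|^2 .$$

No polynomial of degree below $l$ alternates in sign at $l+1$ points, so $b_n\ge c_kq^{-\gamma}$ with $c_k>0$. Since $\sqrt n\asymp q^{r+1/2}$, we get $\sqrt{n_k}\hat\beta\to\infty$ in probability if $n_k$ grows fast enough. This bias resembles the one found by Rice (1986) for partial splines.

*Example 4 (the conditional moment).* Let $r=2$ and $g_0(t)=t$. Stage $k$ adds at least $q/(3l)$ equally weighted atoms, more than $l$ knots from one another and from earlier atoms. Given a visit in stage $k$, let $I=k$ with probability $1/2$, and otherwise draw $I$ with probabilities proportional to $\pi_i$. Put $Z=\pm(1+2^{-I})$ with a fair sign. Let $\mathbb N$ be Poisson with mean $(I+1)\Lambda_0$ with probability $1/(I+1)$, and zero otherwise. Then H6(a) holds, but the count at an atom of stage $k$ has variance at least $k/2$.

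The mean counts $\check\Lambda(t)$ at the observed atoms are uniformly within $O_p(q/\sqrt n)=o_p(1/q)$ of $\Lambda_0(t)$. If $|\hat\beta|\le L\delta_n$, it follows that $\hat\Lambda=\check\Lambda\{1+O(L\delta_n)\}$ there. The mean counts are independent given the visit times. By Chebyshev's inequality, stage $k$ contributes at least $ckq/n$ to $\int(\check\Lambda-\Lambda_0)^2d\mu_1$ with probability tending to one. Hence $d_1(\tau)/\delta_n$ is not bounded in probability.

## 5. FINAL REMARKS AND FURTHER PROBLEMS

Under H6(b), all three theorems require only second moments of the counts. Two cases are not treated here. One is the boundary exponent $\gamma=1/2$ in Theorem 3. The other is a design whose visits accumulate at zero, where $\log\Lambda_0$ is unbounded. LZH exclude that design from their rate and normality theorems, and we exclude it from the consistency theorem as well.

## APPENDIX: PROOFS AND TECHNICAL DETAILS

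Throughout, $n$ is large and $c,C$ are positive constants not depending on $n$. Put $\theta_0=(\beta_0,g_0)$, $\bar N=1+\mathbb N(\tau)$, and $\mathcal D=(K,T,Z)$. By (1), H2, H3, and H5,

$$c\le E(Y_j|\mathcal D)=\lambda_j\le C,\qquad E(\bar N|\mathcal D)\le C .$$

We identify a pair $f=(a,h)$ with the random vector whose coordinates are $f_j=a^TZ+h(T_j)$, and write $|f|$ for its Euclidean length. Define

$$\|f\|^2=|a|^2+\int h^2d\mu_1,\qquad \langle f,f'\rangle=P\sum_j\lambda_j(a^TZ+L_jh)(a'^TZ+L_jh').$$

Then

$$\langle f,f\rangle\asymp P|f|^2\asymp\|f\|^2.\tag{A.1}$$

The first relation holds because $(f_j)\mapsto(a^TZ+L_jh)$ is a triangular linear map of bounded size, with bounded entries and diagonal bounded away from zero. For the second, the functions of $t$ form a closed subspace of $L_2(\nu_1)$. The squared distance from $a^Tz$ to this subspace is a quadratic form in $a$, and it is positive definite by H4. Thus $|a|^2\le CP|f|^2$, and the triangle inequality gives the rest.

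By (A.1), the projection defining $h^*$ exists uniquely and $A$ is positive definite.

**Lemma A1.** (a) There is a spline $g_n$ with $\|g_n-g_0\|_\infty\le Cq^{-r}$ whose successive coefficients increase by at least $c/q$.

(b) If $h$ is Hölder with exponent $\gamma\le1$, there is a spline $h_n$ with $\|h_n-h\|_\infty\le Cq^{-\gamma}$ whose successive coefficients differ by at most $Cq^{-\gamma}$.

*Proof.* Let $\xi_i=(t_{i+1}+\dots+t_{i+l-1})/(l-1)$, so that $c/q\le\xi_{i+1}-\xi_i\le C/q$. We use three standard facts (de Boor 2001, chaps. IX–XII).

- The $B_i$ are nonnegative and vanish outside $[t_i,t_{i+l}]$. They satisfy $\sum B_i=1$ and $\sum\xi_iB_i(t)=t$.
- For all coefficients, $\max_i|\alpha_i|\le C\|\sum\alpha_iB_i\|_\infty$.
- A function with bounded $r$th derivative, $r\le l$, is uniformly within $Cq^{-r}$ of a spline.

By the first fact, $\sum h(\xi_i)B_i$ proves (b), and $\sum g_0(\xi_i)B_i$ proves (a) for $r=1$. For $r\ge2$, take $g_n$ from the third fact. By Taylor's formula and the first fact, $\sum g_0(\xi_i)B_i$ is within $Cq^{-2}$ of $g_0$. The second fact then shows that the coefficients of $g_n$ are $g_0(\xi_i)+O(q^{-2})$. Since $g_0'\ge c$, (a) follows. ∎

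Put $\theta_n=(\beta_0,g_n)\in\Theta_n$. Call a vector $u$ *regular* if $|u-\theta_0|\le\rho$. We fix $\rho>0$ so small that, in the likelihood case, regular vectors satisfy $u_j-u_{j-1}\ge c$. This is possible by H2 and H5. By (3), $m$ and its first three derivatives are bounded by $C\bar N$ on regular vectors.

Let $\dot m$ and $\ddot m$ be the first two derivatives at $\theta_0$. Differentiating (2) and using $E(Y_j|\mathcal D)=\lambda_j$ gives

$$\dot m[f]=\sum_j(Y_j-\lambda_j)(a^TZ+L_jh),\qquad E(\dot m[f]|\mathcal D)=0,\qquad P\ddot m[f,f']=-\langle f,f'\rangle.\tag{A.2}$$

**Lemma A2.** Let $u$ be an ordered vector, and let $x^+$ and $x^-$ denote positive and negative parts.

(a) With $U=C\bar N\log(2\bar N)$, every regular $w$ satisfies

$$m(u)-m(w)\le U-Y_1u_1^--u_K^+ .$$

(b) There are variables $W_j$, not depending on $u$, with $|W_j|\le C\bar N$ and $E(W_j|\mathcal D)\ge c$, that have the following property. If the coordinates of $u$ and $\theta_0$ lie in $[-S,S]$ and $f=u-\theta_0$, then

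$$m(u)-m(\theta_0)\le\dot m[f]-\tfrac12e^{-2S}\sum_jW_jf_j^2 .$$

*Proof.* (a) Put $y=1+\sum Y_j\le C\bar N$. By (3),

$$m(u)\le\sum_jY_ju_j-e^{u_K}\le(yu_K^+-e^{u_K})-Y_1u_1^--u_K^+ .$$

The term in parentheses is at most $y\log y$, and $|m(w)|\le C\bar N$.

(b) For the pseudo-likelihood, Taylor's formula gives the claim with $W_j=1$. For the likelihood, the second derivative of $\log(1-e^{-x})$ is $-e^x/(e^x-1)^2\le-e^{-x}$. On the open segment from $\theta_0$ to $u$, the second derivative of $m$ in the direction $f$ is therefore at most $-e^{-2S}Q$, where

$$Q=f_K^2+\sum_{j\ge2}Y_j(f_j-f_{j-1})^2 .$$

Multiply the $j$th summand by $\omega^{K-j+1}$, where $0<\omega<1$, and use $(f_j-f_{j-1})^2\ge f_{j-1}^2/2-f_j^2$. This gives $Q\ge\sum W_jf_j^2$ with

$$W_j=\omega^{K-j}(Y_{j+1}/2-\omega Y_j),\qquad Y_{K+1}:=2 .$$

For a small fixed $\omega$, we have $E(W_j|\mathcal D)\ge c$. Taylor's formula completes the proof. ∎

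We now set aside the subjects with extreme visit times. By H6, for every function $\phi(K,T)$ with values in $[0,1]$,

$$P\bar N^2\phi\le\kappa(P\phi+1/n).\tag{A.3}$$

Under H6(b), $\kappa\ge2$ is a constant. Under H6(a), truncating $\bar N$ at $C\log n$ gives $\kappa=C\log^2n$. Choose any sequence $M=M_n$ with

$$M/\log\kappa\to\infty,\qquad M/\log n\to0,$$

and put $p=e^{3M}\delta_n^2$. Since $\nu<1/2$ and $r\ge1$, we have $qp\to0$.

Take quantiles $\sigma_n,\tau_n$ and events $\Omega^-,\Omega^+$, each of probability $p$, such that

$$\{T_1<\sigma_n\}\subset\Omega^-\subset\{T_1\le\sigma_n\},\qquad\{T_K>\tau_n\}\subset\Omega^+\subset\{T_K\ge\tau_n\}.$$

To split atoms, give each subject an independent uniform variable and include it in $\mathcal D$. Inequality (A.3) remains valid when $\phi$ also depends on this variable. Let $\Omega$ be the complement of $\Omega^-\cup\Omega^+$. Since $\log(2\bar N)\le\log(2\kappa)+\bar N/\kappa$, Markov's inequality and (A.3) give

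$$\mathbb P_n1_{\Omega^c}U=O_p(p\log\kappa)=o_p(Mp).\tag{A.4}$$

Define

$$\Theta_n^M=\{(\beta,g)\in\Theta_n:\ |\beta-\beta_0|\le1,\ g(\sigma_n)\ge-M,\ g(\tau_n)\le M\}.$$

For $u=(\beta,g)\in\Theta_n^M$, let $f=f(u)=(\beta-\beta_0,\bar g-g_0)$, where $\bar g$ is $g$ truncated to $[-M,M]$. Then $|f|\le CM$ everywhere. By monotonicity, $f=u-\theta_0$ on $\Omega$.

**Lemma A3.** Let $V_j,V_j'$ be functions of one subject, bounded in absolute value by $C\bar N$. They may depend on $n$ but not on $u$. Put $G_u=1_\Omega\sum_j(V_jf_j+V_j'f_j^2)$. Uniformly over $u\in\Theta_n^M$,

$$(\mathbb P_n-P)G_u=o_p\big(e^{-2M}\|f\|^2+p\big).$$

*Proof.* Consider the functions of $(z,t)$ that are, on each knot interval, polynomials of degree at most $2l$ in $z$, $t$, and $g_0(t)$. They form a space of dimension $O(q)$. On $\Omega$, both $f_j$ and $f_j^2$ are values of such functions at $(Z,T_j)$. Hence all the $G_u$ lie in one nonrandom subspace of $L_2(P)$ of dimension $O(q)$.

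Let $(\psi_i)$ be an orthonormal basis of this subspace, and put $\zeta^2=\sum_i\{(\mathbb P_n-P)\psi_i\}^2$. Then $E\zeta^2\le Cq/n$, and the Cauchy–Schwarz inequality gives

$$|(\mathbb P_n-P)G_u|\le\zeta\,(PG_u^2)^{1/2}.$$

Write $f=(a,h)$ and $\phi=|a|^2+\sum_jh(T_j)^2$. Then $\phi\le CM^2$, $P\phi=\|f\|^2$, and $G_u^2\le CM^2\bar N^2\phi$. By (A.3),

$$PG_u^2\le CM^4\kappa(\|f\|^2+1/n).$$

Finally, $M^2(\kappa q/n)^{1/2}=o(e^{-M}p^{1/2})$, and

$$e^{-M}p^{1/2}(\|f\|+n^{-1/2})\le e^{-2M}\|f\|^2+2p .\qquad∎$$

**Lemma A4.** With probability tending to one, $\hat\theta\in\Theta_n^M$ and $\|f(\hat\theta)\|^2\le e^{6M}\delta_n^2$.

*Proof.* Let $u\in\Theta_n^M$. On $\Omega$, apply Lemma A2(b) with $S=M+C$. The resulting upper bound, multiplied by $1_\Omega$, is of the form $G_u$. By (A.1) and (A.2),

$$PG_u\le-ce^{-2M}P1_\Omega|f|^2\le-ce^{-2M}\|f\|^2+Ce^{-2M}M^2p .$$

Off $\Omega$, apply Lemma A2(a) and (A.4). Together with Lemma A3, these bounds give, uniformly over $\Theta_n^M$,

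$$\mathbb P_n\{m(u)-m(\theta_0)\}\le-\{c-o_p(1)\}e^{-2M}\|f\|^2-\mathbb P_n1_{\Omega^c}(Y_1u_1^-+u_K^+)+o_p(Mp).\tag{A.5}$$

The averages $\mathbb P_nY_11_{\Omega^-}$ and $\mathbb P_n1_{\Omega^+}$ have means at least $cp$ and variances at most $2\kappa p/n=o(p^2)$. Both therefore exceed $cp/2$ with probability tending to one.

Suppose that one of the three inequalities defining $\Theta_n^M$ is an equality.

- If $g(\sigma_n)=-M$, then $u_1^-\ge M-C$ on $\Omega^-$.
- If $g(\tau_n)=M$, then $u_K^+\ge M-C$ on $\Omega^+$.
- If $|\beta-\beta_0|=1$, then $e^{-2M}\|f\|^2\ge e^{-2M}\ge Mp$.

So, with probability tending to one, the right side of (A.5) is below $-cMp$ at all such $u$.

On the other hand, Taylor's formula and (A.2) give

$$\mathbb P_n\{m(\theta_n)-m(\theta_0)\}=O_p(n^{-1/2}q^{-r}+q^{-2r})=o_p(p).$$

By concavity, $\mathbb P_nm(u)\ge\mathbb P_nm(\theta_n)-n^{-2}$ on the whole segment from $\theta_n$ to $\hat\theta$. The left side of (A.5) is thus at least $-o_p(p)$ on this segment. The three inequalities are strict at $\theta_n$, so with probability tending to one they stay strict along the segment. Hence $\hat\theta\in\Theta_n^M$, and (A.5) at $\hat\theta$ gives $\|f(\hat\theta)\|^2=o_p(Me^{2M}p)=o_p(e^{6M}\delta_n^2)$. ∎

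### Proof of Theorems 1 and 2 (Consistency and Rate of Convergence)

Work on the event of Lemma A4. We first show that $\hat g\le CM$ on $[\sigma,b]$.

If $\mu_1([b,\tau])>0$, then $P(T_K\ge b)>p$. Hence $b\le\tau_n$ and $\hat g(b)\le M$.

Otherwise $b=\tau$ and $\mu_1$ has no atom at $\tau$. Let $t^*$ be the midpoint of the last knot interval $[t_q,\tau]$. Then $P(T_K\ge t^*)\ge c/q>p$ and $P(T_1\le t_q)\to1$, so $[t_q,t^*]\subset[\sigma_n,\tau_n]$. A polynomial of degree below $l$ that is bounded by $M$ on half of an interval is bounded by $CM$ on all of it. Thus $\hat g(\tau)\le CM$.

Truncation does not change $\hat g$ on $[\sigma_n,\tau_n]$, and the complement of that interval has $\mu_1$-measure at most $Cp$. The mean value theorem gives

$$d_1(b)^2\le e^{CM}\{\|f(\hat\theta)\|^2+p\}\le e^{C'M}\delta_n^2 .$$

Also $d_2(b)\le2d_1(b)$. The choice $M=\sqrt{\log n}$ proves Theorem 1.

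Under H6(b), the bound holds with probability tending to one however slowly $M$ tends to infinity. Hence $d_1(b)/\delta_n$ is bounded in probability, which proves Theorem 2. ∎

### Proof of Theorem 3 (Asymptotic Normality)

Take $M=\sqrt{\log n}$ and work on the event of Lemma A4. Write $f=f(\hat\theta)$ and

$$\varepsilon_n=e^{6M}\delta_n^2=n^{o(1)}q^{-2r}.$$

Then $\|f\|^2\le\varepsilon_n$ and $Mp\le\varepsilon_n$.

Fix a unit vector $a$. Put $v=(a,-a^Th^*)$ and $\tilde v=(a,-h_n)$, where $h_n$ approximates $a^Th^*$ as in Lemma A1(b). Let $\eta=c_0q^{\gamma-1}$. For a small constant $c_0>0$, Lemma A1 shows that

$$w=\theta_n+\eta\tilde v$$

belongs to $\Theta_n$ and is regular. Put $x=w-\theta_0$ and

$$\Gamma=n\big\{m\big(\hat\theta+(w-\hat\theta)/n\big)-m(\hat\theta)\big\}.$$

Since $\Theta_n$ is convex, the definition of $\hat\theta$ gives $\mathbb P_n\Gamma\le1/n$. Concavity and Lemma A2(a) give $\Gamma\ge m(w)-m(\hat\theta)\ge-U$ for every sampled subject. On $\Omega$ we claim that

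$$\Gamma\ge\dot m[x-f]+\ddot m[f,x]-CM\bar N(|f|^2+1/n).\tag{A.6}$$

If $|f|\le\rho$, then $\hat\theta$ and $w$ are both regular. Up to $C\bar N/n$, $\Gamma$ is then the derivative of $m$ at $\hat\theta$ in the direction $x-f$. Expanding that derivative at $\theta_0$ gives (A.6).

If $|f|>\rho$, then $m(\hat\theta)\le CM\bar N$ on $\Omega$ by (3), so $\Gamma\ge m(w)-m(\hat\theta)\ge-CM\bar N$. The first two terms on the right of (A.6) are bounded in absolute value by $C\bar N(1+|f|)$. Since $1+|f|\le C|f|^2$, (A.6) again holds with a large enough constant.

Now average over the sample, using (A.6) on $\Omega$ and (A.4) off $\Omega$. Lemma A3 and (A.2) give

$$\mathbb P_n1_\Omega\dot m[f]=O_p(\varepsilon_n),\qquad\mathbb P_n1_\Omega\bar N|f|^2=O_p(\varepsilon_n),\qquad\mathbb P_n1_\Omega\ddot m[f,x]=-\langle f,x\rangle+O_p(\varepsilon_n).$$

The last relation also uses $|P1_{\Omega^c}\ddot m[f,x]|\le CMp$. Therefore

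$$\mathbb P_n1_\Omega\dot m[x]-\langle f,x\rangle\le O_p(M\varepsilon_n).$$

In $x=\eta\tilde v+(\theta_n-\theta_0)$, the second summand contributes $O_p(n^{-1/2}q^{-r}+\|f\|q^{-r})=O_p(\varepsilon_n)$. Dividing by $\eta$ gives

$$\mathbb P_n1_\Omega\dot m[\tilde v]-\langle f,\tilde v\rangle\le O_p(M\varepsilon_n/\eta).\tag{A.7}$$

It remains to replace $\tilde v$ by $v$. The variable $1_\Omega\dot m[\tilde v]-\dot m[v]$ has mean zero and second moment at most $CP\bar N^2(1_{\Omega^c}+q^{-2\gamma})\to0$. Its sample mean is thus $o_p(n^{-1/2})$. Moreover, since $r\ge1$,

$$|\langle f,\tilde v-v\rangle|\le C\varepsilon_n^{1/2}q^{-\gamma}=n^{o(1)}q^{-r-\gamma},\qquad M\varepsilon_n/\eta=n^{o(1)}q^{1-2r-\gamma}\le n^{o(1)}q^{-r-\gamma}.$$

Both bounds are $o(n^{-1/2})$, because $n^{-1/2}\asymp q^{-r-1/2}$ and $\gamma>1/2$. Applying (A.7) to $a$ and to $-a$ yields

$$\langle f,v\rangle=\mathbb P_n\dot m[v]+o_p(n^{-1/2}).$$

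By the definition of $h^*$, $v$ is orthogonal to every pair $(0,h)$, so $\langle f,v\rangle=a^TA(\hat\beta-\beta_0)$. By (A.2), $\dot m[v]=a^T\sum_j(Y_j-\lambda_j)Z_j^*$. Letting $a$ run through the coordinate vectors proves the stated expansion. The vector $\sum_j(Y_j-\lambda_j)Z_j^*$ has mean zero and covariance $B$, and the central limit theorem completes the proof. ∎
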